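# Sharp End-to-End Generalization Bounds for Two-Stage Classification with Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage classifier retrieves $\kappa$ classes with a candidate generator and chooses among them with a target classifier. A recent bound for such systems is stated through the KL errors of the two stages. That KL bound does not improve with $\kappa$, and it requires the target classifier's full-softmax error, although training minimizes a sampled loss with $K$ negatives. We remove both limitations and determine the worst-case error. Let $r$ and $d$ be the generator's KL errors against the true distribution and the target classifier, let $m=\min\{r,d\}$, and let $\varepsilon$ bound the excess sampled loss. For fixed $r,d>0$, as $\varepsilon\to0$, the worst-case excess top-1 error is asymptotic to
$$\sqrt{2\varepsilon}+\frac{r+2d}{L}+\Big(\Phi_\kappa(m)-\frac{3m}{L}\Big)_+,\qquad L=\log\frac{eK}{\varepsilon},$$
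uniformly in $K\ge1$ and $\kappa\ge2$. Here $\Phi_\kappa(m)$ is an explicit function of order $\min\{1,\,m/\log(1+\sqrt{\kappa m})\}$. We also give nonasymptotic upper and lower bounds that match up to absolute constants. The results assume neither bounded scores nor bounded importance weights. They show that a guarantee for sampled training needs both the supervised and the distillation term of the generator's objective.

## 1 Introduction

When there are too many classes to score, prediction is split between an inexpensive candidate generator and a more accurate target classifier (Covington et al., 2016). The generator then has two jobs. It selects the classes considered at inference, and it proposes the negatives on which the target classifier is trained. Distilling the target classifier into the generator affects both.

Anonymous (2026) analyzes this interaction. Its main result, Theorem 5.3, bounds the excess top-1 error by a coverage loss plus $\sqrt{2e_{\rm teacher}}$, where $e_{\rm teacher}$ is the target classifier's full-softmax KL error. Two questions remain. First, the accompanying KL bound on the coverage loss is the same for one candidate as for a thousand, so it does not measure the value of a longer list. Second, $e_{\rm teacher}$ is not the quantity that sampled softmax minimizes. That paper reaches it through gradient domination and a bias expansion for large $K$ with bounded importance weights.

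We answer both questions by comparing the top-1 error directly with the sampled loss. Our main contributions are:

- **A smaller bound in the same quantities.** Theorem 5.2 never exceeds the earlier bound and is strictly smaller when $e_{\rm teacher}>0$. Its retrieval term decays with $\kappa$ and is exactly optimal.
- **A bound in the sampled loss.** Theorem 5.3 holds for every $K\ge1$ and does not involve $e_{\rm teacher}$.
- **Matching lower bounds.** Theorem 5.4 determines the worst-case error up to absolute constants, and with exact leading constants as $\varepsilon\to0$. If either generator error is left uncontrolled, the worst-case excess error equals one.

## 2 Related Work

### 2.1 Multi-stage Classification and Distillation

Hron et al. (2021) study the failures of training the stages independently. Zhang et al. (2024) give Rademacher bounds for tree-structured two-stage systems. Huang et al. (2023) combine generator-sampled negatives with distillation in the sense of Hinton et al. (2015). The closest work is Anonymous (2026). We take from it the model, the KL error measures, and the split into retrieval and ranking errors.

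### 2.2 Calibration and Coverage

Convex transforms between surrogate and classification risk go back to Bartlett et al. (2006). Our function $\psi_1$ is the known tight transform for cross-entropy (Mao et al., 2023), and $\psi_\kappa$ is a reparametrization of the function in Fano's inequality. Cortes et al. (2024) bound the excess top-$k$ error. That criterion compares a list with the best list of equal length, whereas ours compares its best member with the Bayes class.

Chen et al. (2025) bound the mass on which a likelihood ratio exceeds $M$ by $D_{\rm KL}/\log(M/e)$, and apply this to Best-of-$N$ selection with a given reward. We use the same truncation estimate. In our setting the selector is itself learned from the generator's samples.

### 2.3 Importance Sampling and Sampled Losses

Ma & Collins (2018) prove consistency of sampled softmax for fixed $K$. They interpret it as a likelihood for the position of the positive example, and our analysis starts from that interpretation. Pu et al. (2026) give delta-method expansions of its bias and variance. Li et al. (2026) prove an AUC calibration inequality for the contrastive loss with a full population of negatives.

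Restricting to a set of bounded weights is a standard device for importance sampling (Chatterjee & Diaconis, 2018) and independence samplers (Andrieu et al., 2022). To our knowledge, the finite-$K$ end-to-end bound and its matching lower bounds are new.

## 3 Preliminaries

### 3.1 Problem Setup and Notation

The class set $\mathcal I$ is finite and logarithms are natural. An input is $c=(u,\mathbf z)$, of which the generator sees only $u$. Suppressing the input, we write $P$ for the true class distribution, $T$ for the target classifier's distribution, and $Q$ for the generator's. Both $T$ and $Q$ have full support. Unlabelled expectations are over $c$.

Let $S$ consist of $\kappa$ most probable classes under $Q$, and let $\hat y$ maximize $T$ on $S$. Ties are broken arbitrarily. The excess top-1 error is
$$\mathcal E=\mathcal R_\kappa-\mathcal R^*_{\rm Bayes}=\mathbb E\big[\max_jP_j-P_{\hat y}\big].$$
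Define
$$e_{\rm teacher}=\mathbb E\,D_{\rm KL}(P\|T),\qquad r=\mathbb E\,D_{\rm KL}(P\|Q),\qquad d=\mathbb E\,D_{\rm KL}(T\|Q),$$
and put
$$m=\min\{r,d\},\qquad H=r+2d.$$
In the notation of Anonymous (2026), $r=e_{\rm hidden}+e_{\rm ind}$ and $d=e_{\rm dist}$, where $e_{\rm hidden}=I(Y;\mathbf z\mid u)$ for the true label $Y$. The weighted-distillation generator $Q_\lambda$ minimizes $r+\lambda d$ over its model class. Our upper bounds hold for every $Q$, and hence for every $Q_\lambda$.

### 3.2 Sampled Softmax for Two-Stage Training

Given $c$, draw a positive $X_0\sim P$ and negatives $X_1,\dots,X_K\sim Q$ independently. The sampled softmax loss of a distribution $R$ is
$$\hat{\mathcal L}(R)=-\log\frac{R_{X_0}/Q_{X_0}}{\sum_{i=0}^KR_{X_i}/Q_{X_i}}.$$
The excess sampled loss is
$$e_{\rm samp}=\mathbb E\,\varepsilon_c,\qquad \varepsilon_c=\mathbb E_{X_0,\dots,X_K}\big[\hat{\mathcal L}(T)-\hat{\mathcal L}(P)\big].$$
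With $Q$ held fixed, the usual self-normalized gradient is an unbiased gradient of $e_{\rm samp}$. We always have $0\le e_{\rm samp}\le e_{\rm teacher}$ (Appendix B.1).

### 3.3 The Reference Bound

Let $\Delta\tilde\Gamma_\kappa=\mathbb E[\max_{|S'|=\kappa}P(S')-P(S)]$ be the coverage loss. Theorems 5.3 and 5.1 of Anonymous (2026) state that
$$\mathcal E\le\sqrt{2e_{\rm teacher}}+\Delta\tilde\Gamma_\kappa,\qquad \Delta\tilde\Gamma_\kappa\le\min\big\{\sqrt{2r},\ \sqrt{2e_{\rm teacher}}+\sqrt{2d}\big\}.\tag{1}$$

## 4 Error Analysis of the Sampled Loss

The sampled loss says little about classes that are almost never proposed. It does control the shape of $T$ on any set where the importance weights have a moderate second moment (proof in Appendix B.1).

**Proposition 4.1 (Localized Pinsker inequality for sampled softmax).** *Fix $c$, $K\ge1$ and $A\subseteq\mathcal I$. Let*
$$\delta_A=\sum_{j\in A}\big|T(A)P_j-P(A)T_j\big|,\qquad C_A=\sum_{j\in A}\frac{T_j(P_j+2T_j)}{Q_j}.$$
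*Then*
$$\delta_A\le\sqrt{2\varepsilon_c}\,\Big(1+2\sqrt{C_A/K}\Big).\tag{2}$$
*The same holds for any positive vector $T$, not necessarily normalized, with $T(A)\le1$.*

For $A=\mathcal I$ and normalized $T$, the left side is $\|P-T\|_1$. Letting $K\to\infty$ recovers Pinsker's inequality with its optimal constant.

## 5 Generalization through Distribution Alignment

We first quantify the value of the candidate budget. We then combine it with Proposition 4.1 and show that the resulting bound is sharp.

### 5.1 Retrieval-Loss Bounds

Let $h(x)=x\log x-x+1\ge0$. For $t\in[0,1]$ and $x\ge0$, define
$$\psi_\kappa(t)=\frac{(1+\kappa t)\log(1+\kappa t)+\kappa(1-t)\log(1-t)}{\kappa+1},\qquad \Phi_\kappa(x)=\max\{t\in[0,1]:\psi_\kappa(t)\le x\}.$$

**Lemma 5.1 (Cost of missing a class).**

*(i) Let $R$ be a distribution and $y\notin S$. Then*
$$R_y-\max_{j\in S}R_j\le\Phi_\kappa\Big(\sum_{j\in S\cup\{y\}}Q_j\,h(R_j/Q_j)\Big)\le\Phi_\kappa\big(D_{\rm KL}(R\|Q)\big).$$

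*(ii) The function $\Phi_\kappa$ is nondecreasing and concave. For $x>0$, we have $\Phi_\kappa(x)\le\Phi_1(x)<\sqrt{2x}$ and*
$$\min\Big\{1,\frac{x}{2\log(1+\sqrt{\kappa x})}\Big\}\le\Phi_\kappa(x)\le\frac{2x}{\log(1+\sqrt{\kappa x})}.\tag{3}$$
*As $\kappa\to\infty$, $\Phi_\kappa(x)\log\kappa\to x$ uniformly on bounded intervals.*

The proof is in Appendix B.2. The loss is of order $\sqrt{x/\kappa}$ while $\kappa x\le1$, and decays logarithmically in $\kappa$ afterwards.

### 5.2 End-to-End Generalization of the Two-Stage System

The first theorem uses only the quantities in (1) (proof in Appendix B.3).

**Theorem 5.2 (Full-softmax bound).** *For every $1\le\kappa\le|\mathcal I|$,*
$$\mathcal E\le\Phi_1(e_{\rm teacher})+\min\big\{\Delta\tilde\Gamma_\kappa,\ \Phi_\kappa(m)\big\}.\tag{4}$$

Each term is at most its counterpart in (1), and the route through $d$ now pays the teacher error only once. For example, take a perfect teacher and $\kappa=100$. At $m=0.1$ the KL guarantee falls from about $0.447$ to about $0.071$. At $m=0.5$ it falls from the trivial value $1$ to below $0.22$.

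Our main upper bound replaces $e_{\rm teacher}$ by the loss that is actually minimized (proof in Appendix B.4).

**Theorem 5.3 (Sampled-softmax bound).** *Let $K\ge1$, $1\le\kappa\le|\mathcal I|$ and $r,d<\infty$. For every $\Lambda>0$,*
$$\mathcal E\le\sqrt{2e_{\rm samp}}\left(1+6\sqrt{\frac{1+e^{\Lambda}H}{K}}\right)+\max_{0\le x\le m}\Big\{\Phi_\kappa(x)+\frac{H-3x}{\Lambda}\Big\}.\tag{5}$$

The variable $x$ is the part of the generator's error that causes retrieval misses. The remainder can hide mistakes of the target classifier from the sampled loss.

### 5.3 The Worst-Case Error

In this subsection and Corollary 5.5, $r$ and $d$ denote upper budgets on the two generator errors, and $m,H$ are formed from these budgets. Let $\mathcal W_{K,\kappa}(\varepsilon,r,d)$ be the supremum of $\mathcal E$ over all class sets, input distributions and triples $(P,T,Q)$ that meet the budgets and have $e_{\rm samp}\le\varepsilon$. Put $L=\log(eK/\varepsilon)$.

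**Theorem 5.4 (Sharp end-to-end error).** *Let $K\ge1$ and $\kappa\ge2$.*

*(i) If $0<\varepsilon\le\min\{1,r,d\}$, then*
$$\tfrac19\,U\le\mathcal W_{K,\kappa}(\varepsilon,r,d)\le18\,U,\qquad U=\min\Big\{1,\ \sqrt\varepsilon+\frac{r+2d}{L}+\Phi_\kappa(m)\Big\}.$$

*(ii) For fixed $r,d>0$, as $\varepsilon\to0$, uniformly in $K$ and $\kappa$,*
$$\mathcal W_{K,\kappa}(\varepsilon,r,d)=(1+o(1))\left[\sqrt{2\varepsilon}+\frac{r+2d}{L}+\Big(\Phi_\kappa(m)-\frac{3m}{L}\Big)_+\right].\tag{6}$$

*(iii) Suppose the constraint $e_{\rm samp}\le\varepsilon$ is replaced by $e_{\rm teacher}\le\varepsilon$. Then, in the limit of (ii), the supremum is $(1+o(1))[\sqrt{2\varepsilon}+\Phi_\kappa(m)]$.*

The proof is in Appendix B.5. Parts (ii) and (iii) show that (5) and (4), respectively, are exact to first order.

The retrieval rate cannot be improved by choosing candidates differently. Let $u$ be constant and $\mathbf z$ uniform on $N>\kappa$ classes. For $t<1$, let $P=T$ be the mixture with weight $1-t$ on the uniform distribution and weight $t$ on class $\mathbf z$. Then $e_{\rm hidden}=\psi_{N-1}(t)$, and every candidate set chosen without $\mathbf z$ has excess error $(1-\kappa/N)\,t$. For fixed $e_{\rm hidden}>0$ and $N=\lceil\kappa\log\kappa\rceil$, this is $(1-o(1))\Phi_\kappa(e_{\rm hidden})$ as $\kappa\to\infty$, by Lemma 5.1(ii).

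### 5.4 Implications for Cross-Stage Training

Retrieval depends on the smaller of the two generator errors. Sampled training depends on the larger, since $r+2d$ is within a factor of three of $\max\{r,d\}$. This gives a separation (proof in Appendix B.5).

**Corollary 5.5 (Both generator errors must be controlled).** *For all $K\ge1$, $\kappa\ge2$ and $\varepsilon,r,d\in(0,\infty)$,*
$$\mathcal W_{K,\kappa}(\varepsilon,r,\infty)=\mathcal W_{K,\kappa}(\varepsilon,\infty,d)=1,\qquad\text{while}\qquad\lim_{\varepsilon\to0}\mathcal W_{K,\kappa}(\varepsilon,r,d)=\Phi_\kappa(m).$$

Thus a nearly perfect independently trained generator and a nearly optimal sampled loss give no guarantee by themselves. Adding any finite bound on the distillation error restores one. Formula (6) also identifies a threshold. Once $\kappa\ge(K/\varepsilon)^{1/3}$, further candidates bring no first-order gain. At a given $\varepsilon$, the generator then enters only through $r+2d$, the weighted objective with $\lambda=2$.

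The slow term $H/L$ can be removed by changing the divergence or the proposal (proof in Appendix B.6).

**Proposition 5.6 (Polynomial training rates).**

*(i) Let $\chi_P=\mathbb E\chi^2(P\|Q)$ and $\chi_T=\mathbb E\chi^2(T\|Q)$ be finite. Then*
$$\mathcal E\le\sqrt{\frac{\min\{\chi_P,\chi_T\}}{\kappa}}+\sqrt{2e_{\rm samp}}\left(1+\sqrt{\frac{12+2\chi_P+10\chi_T}{K}}\right).$$

*(ii) Keep $S$, but train with a fully supported proposal $Q'$ satisfying $Q'_j\ge1/(2\kappa)$ on $S$. Let $e'_{\rm samp}$ be the excess sampled loss defined with $Q'$. Then*
$$\mathcal E\le\Phi_\kappa(r)+\sqrt{2e'_{\rm samp}}\,\big(1+5\sqrt{\kappa/K}\big).$$

## 6 Conclusion

We determined how the candidate budget, the number of negatives, the sampled loss and the two generator errors limit the accuracy of a two-stage classifier. The bounds are sharp in the worst case and explain why the generator should fit both the data and the target classifier. Like (1), they concern population quantities. In particular, $e_{\rm samp}$ includes approximation error, and $d$ is the KL divergence over all classes. Particular model classes and training algorithms may do better than the worst case.

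## References

- C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Poincaré inequalities for Markov chains: a meeting with Cheeger, Lyapunov and Metropolis. arXiv:2208.05239, 2022.
- Anonymous. Knowledge distillation for improved generalization in two-stage classification. Submitted to ICLR 2027, 2026.
- P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
- F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. Ash, A. Krishnamurthy, and D. Foster. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.
- C. Cortes, A. Mao, C. Mohri, M. Mohri, and Y. Zhong. Cardinality-aware set prediction and top-$k$ classification. arXiv:2407.07140, 2024.
- P. Covington, J. Adams, and E. Sargin. Deep neural networks for YouTube recommendations. *RecSys*, 2016.
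- G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- J. Hron, K. Krauth, M. Jordan, and N. Kilbertus. On component interactions in two-stage recommender systems. *NeurIPS*, 2021.
- X. Huang, D. Lian, J. Chen, Z. Liu, X. Xie, and E. Chen. Cooperative retriever and ranker in deep recommenders. *WWW*, 2023.
- Y. Li, X. Wei, T. Yang, and Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018.
- A. Mao, M. Mohri, and Y. Zhong. Cross-entropy loss functions: Theoretical analysis and applications. *ICML*, 2023.
- Y. Pu, D. Lian, and E. Chen. Is softmax loss all you need? A principled analysis of softmax-family loss. arXiv:2601.22745, 2026.
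- J. Zhang, Z. Liu, D. Lian, and E. Chen. Generalization error bounds for two-stage recommender systems with tree structure. *NeurIPS*, 2024.

## A Notation

The proofs use the following quantities at a fixed input.

| Symbol | Meaning |
|---|---|
| $v(j),\ w(j)$ | Importance ratios $P_j/Q_j$ and $T_j/Q_j$ |
| $Rf$ | $\sum_jR_jf(j)$ |
| $y^*,\ \tilde y$ | Maximizers of $P$ on $\mathcal I$ and on $S$ |
| $\mathcal E_c$ | Conditional excess error $P_{y^*}-P_{\hat y}$ |
| $\gamma(R)$ | Retrieval gap $R_{y^*}-\max_{j\in S}R_j$ |
| $\omega$ | $\max_{f:\mathcal I\to[-1,1]}\{Pf-(Tf)_+\}$, which lies in $[0,1]$ |

## B Proofs

### B.1 Proof of Proposition 4.1

Put $n=K+1$, and let $\mathbb E_Q$ denote expectation with all of $X_0,\dots,X_K$ drawn independently from $Q$.

*The loss as a divergence.* Write $v_i=v(X_i)$, $w_i=w(X_i)$, $V=\sum_iv_i$ and $W=\sum_iw_i$. Set $p_i=v_i/V$ and $\pi_i=w_i/W$. Expressions multiplied by $V$ are zero when $V=0$. A change of measure and exchangeability give
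$$\varepsilon_c=\mathbb E_Q\big[v_0\log(p_0/\pi_0)\big]=\tfrac1n\,\mathbb E_Q\big[V\,D_{\rm KL}(p\|\pi)\big]\ge0.\tag{7}$$
For normalized $T$, expanding the logarithm gives
$$\varepsilon_c=D_{\rm KL}(P\|T)-\tfrac1n\mathbb E_Q[V\log(V/W)].$$
The last expectation is at least $\mathbb E_Q[V-W]=0$, so $e_{\rm samp}\le e_{\rm teacher}$.

*Restriction to $A$.* Now replace $v_i,w_i$ by zero whenever $X_i\notin A$, and redefine $V,W,p,\pi$ accordingly. This conditions both index distributions on $\{i:X_i\in A\}$. Write $D=D_{\rm KL}(p\|\pi)$ for the new distributions. The chain rule for KL divergence and (7) give
$$\mathbb E_Q[VD]\le n\varepsilon_c.\tag{8}$$
Also $\mathbb E_Qv_i=P(A)\le1$ and $\mathbb E_Qw_i=T(A)\le1$.

Let $f(j)$ be the sign of $T(A)P_j-P(A)T_j$. Then
$$VW\sum_i(p_i-\pi_i)f(X_i)=\sum_{i\ne l}(v_iw_l-w_iv_l)f(X_i).$$
Each of the $nK$ summands on the right has expectation $\delta_A$. Hence
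$$nK\delta_A\le K\,\mathbb E_Q\big[V\|p-\pi\|_1\big]+\mathbb E_Q\big[V(W-K)_+\|p-\pi\|_1\big].\tag{9}$$
By Pinsker's inequality, Cauchy–Schwarz, (8) and $\mathbb E_QV\le n$, the first term is at most $nK\sqrt{2\varepsilon_c}$.

*The second term.* Let $\rho=\sum_i\sqrt{p_i\pi_i}$. Jensen's inequality gives $D\ge-2\log\rho\ge1-\rho^2$. Moreover $\sum_{i,l}(\sqrt{p_i\pi_l}-\sqrt{p_l\pi_i})^2=2(1-\rho^2)$. By Cauchy–Schwarz,
$$\|p-\pi\|_1^2\le\Big(\sum_{i\ne l}|p_i\pi_l-p_l\pi_i|\Big)^2\le2D\sum_{i\ne l}\big(\sqrt{p_i\pi_l}+\sqrt{p_l\pi_i}\big)^2\le8D\sum_{i\ne l}p_i\pi_l.$$
Let $g(y)=(y-K)_+^2/y$, with $g(0)=0$. Another application of Cauchy–Schwarz bounds the second term of (9) by
$$\Big(8\,\mathbb E_Q[VD]\ \mathbb E_Q\Big[g(W)\sum_{i\ne l}v_iw_l\Big]\Big)^{1/2}\le n\sqrt{8K\varepsilon_c\,\mathbb E_Q[v_0w_1g(W)]}.$$

Put $\Sigma=\sum_{i=2}^Kw_i$, which is independent of $X_0,X_1$. Since $0\le g'\le1$, we have $g(W)\le w_0+w_1+g(\Sigma)$. Since $\mathbb E_Q\Sigma\le K$, we have $g(\Sigma)\le(\Sigma-\mathbb E_Q\Sigma)^2/K$, and therefore $\mathbb E_Qg(\Sigma)\le\mathbb E_Qw_0^2$. It follows that
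$$\mathbb E_Q[v_0w_1g(W)]\le\mathbb E_Q[v_0w_0]+2\,\mathbb E_Qw_0^2=C_A.$$
Dividing (9) by $nK$ proves (2). The derivation of (2) used only $T>0$ and $T(A)\le1$. ∎

### B.2 Proof of Lemma 5.1

For $0\le t<1$, let $\Theta=\log(1+\kappa t)+\kappa\log(1-t)\le0$. Then
$$\psi_\kappa(t)=t\log(1+\kappa t)+\frac{1-t}{\kappa+1}\,\Theta.\tag{10}$$

(i) We may assume the gap $R_y-\max_SR_j$ is positive. Take $t>0$ strictly below it and put $a=R(S)/\kappa$. Then $R_y\ge a+t$ and $R_y+\kappa a\le1$, so $a\le(1-t)/(\kappa+1)$.

For every real $\eta$, we have $h(x)\ge\eta x-(e^\eta-1)$. Use $\eta=\log(1+\kappa t)$ at $y$ and $\eta=\log(1-t)$ on $S$. Since $Q(S)\ge\kappa Q_y$,
$$\begin{aligned}\sum_{j\in S\cup\{y\}}Q_jh(R_j/Q_j)&\ge R_y\log(1+\kappa t)+\kappa a\log(1-t)+t\big(Q(S)-\kappa Q_y\big)\\&\ge t\log(1+\kappa t)+a\Theta\ \ge\ \psi_\kappa(t).\end{aligned}$$
Letting $t$ increase to the gap gives the first inequality. The second follows from $h\ge0$ and $D_{\rm KL}(R\|Q)=\sum_jQ_jh(R_j/Q_j)$.

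(ii) We have $\psi_\kappa(0)=\psi_\kappa'(0)=0$ and
$$\psi_\kappa''(t)=\frac{\kappa}{(1+\kappa t)(1-t)}\ge\frac1{1-t^2}=\psi_1''(t).$$
Thus $\psi_\kappa$ is increasing and convex, and $\psi_\kappa(t)\ge\psi_1(t)>t^2/2$ for $t>0$. This gives the monotonicity and concavity of $\Phi_\kappa$ and the comparison with $\sqrt{2x}$. It also gives $\Phi_1(x)\sim\sqrt{2x}$ as $x\to0$.

Integrating $\psi_\kappa''\ge\kappa/(1+\kappa t)$ twice, and using (10), yields
$$\tfrac12t\log(1+\kappa t)\le\frac{h(1+\kappa t)}{\kappa}\le\psi_\kappa(t)\le t\log(1+\kappa t).\tag{11}$$
The first step is the inequality $\log(1+y)\ge2y/(2+y)$.

Let $G$ be the inverse of $y\mapsto y\log(1+y)$. If $y=G(s)$, then $y^2/(1+y)\le s\le y^2$. Hence $1+\sqrt s\le1+y\le(1+\sqrt s)^2$, and
$$\frac{s}{2\log(1+\sqrt s)}\le G(s)\le\frac{s}{\log(1+\sqrt s)}.$$
By (11), $\kappa\Phi_\kappa(x)\le G(2\kappa x)$, and $\kappa\Phi_\kappa(x)\ge G(\kappa x)$ unless $\Phi_\kappa(x)=1$. This proves (3).

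Finally, the last two inequalities of (11) give $\psi_\kappa(x/\log\kappa)\to x$ for each $x>0$. Hence $\Phi_\kappa(x)\log\kappa\to x$. Monotone functions with a continuous pointwise limit converge uniformly on compact intervals. ∎

### B.3 Proof of Theorem 5.2

Taking $f=\mathbf 1_{y^*}-\mathbf 1_{\hat y}$ in the definition of $\omega$ gives $\mathcal E_c\le\omega+\gamma(T)_+$. Taking $f=\mathbf 1_{\tilde y}-\mathbf 1_{\hat y}$, for which $Tf\le0$, gives $P_{\tilde y}-P_{\hat y}\le\omega$. Therefore
$$\mathcal E_c\le\omega+\min\{\gamma(P),\gamma(T)_+\}.\tag{12}$$

A positive gap forces $y^*\notin S$. So Lemma 5.1 and Jensen's inequality bound the expectation of the minimum by $\Phi_\kappa(m)$. Exchanging $\tilde y$ for $y^*$ when $y^*\notin S$, as in Anonymous (2026), also gives $\mathbb E\gamma(P)\le\Delta\tilde\Gamma_\kappa$.

Let $f$ attain $\omega$, and put $s=(Tf)_+$. For $\eta\ge0$, convexity of the exponential gives
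$$Te^{\eta f}\le\cosh\eta+s\sinh\eta\le e^{\eta s}\cosh\eta.$$
The variational inequality $D_{\rm KL}(P\|T)\ge\eta Pf-\log Te^{\eta f}$ now yields
$$D_{\rm KL}(P\|T)\ge\sup_{\eta\ge0}\{\eta\omega-\log\cosh\eta\}=\psi_1(\omega).$$
By Jensen's inequality, $\mathbb E\omega\le\Phi_1(e_{\rm teacher})$. Averaging (12) proves (4). ∎

### B.4 Proof of Theorem 5.3

Fix $c$ and define
$$\sigma=\frac{v+2w}{3},\qquad M=e^{\Lambda+1},\qquad A=\{j:\sigma(j)\le M\},\qquad\alpha=P(A^c),\qquad\beta=T(A^c).$$
Also let
$$H_c=D_{\rm KL}(P\|Q)+2D_{\rm KL}(T\|Q),\qquad x_c=\min\Big\{\sum_{j\in A}Q_jh(v(j)),\ \sum_{j\in A}Q_jh(w(j))\Big\}.$$
Convexity gives $3h(\sigma)\le h(v)+2h(w)$.

*Step 1: mass outside $A$.* On $A^c$ we have $h(\sigma)\ge\Lambda\sigma$. Hence
$$\Lambda(\alpha+2\beta)=3\Lambda\sum_{j\notin A}Q_j\sigma(j)\le\sum_{j\notin A}Q_j\big[h(v(j))+2h(w(j))\big]\le H_c-3x_c.\tag{13}$$

*Step 2: shape inside $A$.* Since $h''\ge1/M$ on $(0,M]$, we have $\sigma^2\le2\sigma+(\sigma-1)^2\le2\sigma+2Mh(\sigma)$ on $A$. Also $w(v+2w)\le\frac92\sigma^2$. Thus
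$$C_A\le9(1+MH_c/3)\le9(1+e^\Lambda H_c),$$
and Proposition 4.1 gives
$$\delta_A\le\sqrt{2\varepsilon_c}\,\Big(1+6\sqrt{(1+e^\Lambda H_c)/K}\Big).\tag{14}$$

*Step 3: ranking.* For $|f|\le1$, put $f_A=f\mathbf 1_A$. By the definition of $\delta_A$,
$$(1-\beta)Pf_A\le\delta_A+(1-\alpha)Tf_A\le\delta_A+(Tf)_++\beta.$$
Since $Pf\le(1-\beta)Pf_A+\beta+\alpha$, we obtain $\omega\le\delta_A+\alpha+2\beta$.

*Step 4: retrieval.* We claim that
$$\mathcal E_c\le\delta_A+\alpha+2\beta+\Phi_\kappa(x_c).\tag{15}$$
If $y^*\notin A$, then $\mathcal E_c\le P_{y^*}\le\alpha$. If $\gamma(T)\le0$, the claim follows from (12) and Step 3.

Otherwise $y^*\in A\setminus S$, and each $j\in S$ satisfies
$$P_j\le P_{y^*},\qquad T_j<T_{y^*},\qquad Q_j\ge Q_{y^*}.$$
Hence $\sigma(j)\le\sigma(y^*)\le M$, so $S\cup\{y^*\}\subseteq A$. Lemma 5.1(i), applied to $P$ and to $T$, gives $\min\{\gamma(P),\gamma(T)\}\le\Phi_\kappa(x_c)$. Together with (12) and Step 3, this proves (15).

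*Step 5: averaging.* Substitute (13) and (14) into (15), and set $x=\mathbb Ex_c\in[0,m]$. We have $\mathbb EH_c=H$, and concavity gives $\mathbb E\Phi_\kappa(x_c)\le\Phi_\kappa(x)$. Cauchy–Schwarz bounds the expectation of (14) by the first term of (5). ∎

### B.5 Proofs of Theorem 5.4 and Corollary 5.5

**Four constructions.** Each row below describes one input on $\kappa+1$ classes. Unlisted classes have probability zero. In I and III the tie in $T$ is resolved in favor of class 2. In II we take $t<1$ and exclude class 1 from $S$. In III we take $0<q<\frac12$, and in IV we take $0<q\le\tau<\frac12$. The last three columns are upper bounds.

| | Distributions | $\mathcal E_c$ | $\varepsilon_c$ | Cost in $r$ | Cost in $d$ |
|---|---|---|---|---|---|
| I | $P=(\frac{1+t}2,\frac{1-t}2)$, $T=Q=(\frac12,\frac12)$ | $t$ | $\psi_1(t)$ | $\psi_1(t)$ | $0$ |
| II | $Q$ uniform, $P=T=(1-t)Q+t\mathbf 1_1$ | $t$ | $0$ | $\psi_\kappa(t)$ | $\psi_\kappa(t)$ |
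| III | $P=Q=(1-q,q)$, $T=(\frac12,\frac12)$ | $1-2q$ | $2Kq\log\frac1q$ | $0$ | $\frac12\log\frac1q$ |
| IV | $P=(1,0)$, $Q=(q,1-q)$, $T=(\tau,1-\tau)$ | $1$ | $Kq/\tau$ | $\log\frac1q$ | $\tau\log\frac\tau q$ |

The KL entries follow by substitution. In I and II, the entry for $\varepsilon_c$ is $D_{\rm KL}(P\|T)$.

In III, the loss difference vanishes unless class 2 is drawn. That event has probability at most $(K+1)q\le2Kq$, and on it the difference is at most $\log(w(2)/w(1))\le\log(1/q)$.

In IV, suppose class 1 occurs $k\ge1$ times among the draws. The loss difference is
$$\log\Big(1+\frac{(K+1-k)\,w(2)}{k\,w(1)}\Big)\le\frac{Kq}{\tau}.$$

Inputs can be mixed by assigning them distinct values of $u$. Errors and costs then average linearly. An input with $P=T=Q$ has zero error and zero cost, so mixing with it scales all four quantities by any factor in $[0,1]$. We call this dilution.

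Zeros and ties do not affect the suprema. Give each unlisted class a small mass common to $P,T,Q$, and perturb the ties in the stated direction. In the two-class rows both listed classes remain in $S$, because $\kappa\ge2$. As the perturbation vanishes, the ratios $v,w$ converge and $w$ stays bounded away from zero. The errors and costs therefore converge, using (7) for $\varepsilon_c$. Dilution by a factor tending to one restores any positive budgets.

Throughout, put $\zeta=e^{-L}$. For $\varepsilon\le1$ we have $L\ge1$, $K\zeta=\varepsilon/e$ and $L\zeta\le1/e$.

**Part (i), lower bound.** Write $\mathcal W$ for the supremum, and use each construction separately.

- I with $t=\sqrt\varepsilon$ is feasible, because $\psi_1(t)\le t^2$ by (11) and $\varepsilon\le r$. So $\mathcal W\ge\sqrt\varepsilon$.
- II with $t\uparrow\Phi_\kappa(m)$ gives $\mathcal W\ge\Phi_\kappa(m)$.
- III with $q=\zeta^2$ has error at least $\frac12$, sampled cost at most $4\varepsilon/e^2$, and cost at most $L$ in $d$. Dilution gives $\mathcal W\ge\frac12\min\{1,d/L\}$.
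- IV with $\tau=\zeta^2$ and $q=\zeta^3$ has sampled cost at most $\varepsilon$, cost at most $\zeta^2L\le\varepsilon\le d$ in $d$, and cost $3L$ in $r$. Dilution gives $\mathcal W\ge\min\{1,r/(3L)\}$.

If $\mathcal W<\frac12$, these bounds give $U\le(1+1+4+3)\mathcal W$. Otherwise $U\le1\le2\mathcal W$.

**Part (i), upper bound.** The right side of (5) is nondecreasing in $e_{\rm samp}$, $r$ and $d$, so we may insert the budgets. Take $\Lambda=L/4$. Then
$$\frac{\varepsilon e^\Lambda}{K}\le\sqrt\varepsilon\,\sqrt{\varepsilon/K}\;e^{L/4}=\sqrt{e\varepsilon}\,e^{-L/4}\le\frac{3\sqrt\varepsilon}{L}.$$
By (5) and the arithmetic–geometric mean inequality,
$$\mathcal W\le7\sqrt{2\varepsilon}+6\sqrt{\frac{6\sqrt\varepsilon\,H}{L}}+\frac{4H}{L}+\Phi_\kappa(m)\le18\sqrt\varepsilon+\frac{12H}{L}+\Phi_\kappa(m).$$
Together with $\mathcal W\le1$, this gives $\mathcal W\le18U$.

**Part (ii).** Let $F$ be the bracket in (6). We show that $\mathcal W/F\to1$ along every sequence $(\varepsilon,K,\kappa)$ with $\varepsilon\to0$. Along such a sequence $L\to\infty$. By passing to subsequences, we may assume that $\kappa$ is constant or tends to infinity.

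Take $\Lambda=L-4\log L$. Then $\varepsilon e^\Lambda/K=e/L^4$ and $\varepsilon/K=e^{1-L}$, so (5) gives
$$\mathcal W\le\sqrt{2\varepsilon}+\max_{0\le x\le m}\Big\{\Phi_\kappa(x)+\frac{H-3x}{L}\Big\}+o(1/L).\tag{16}$$
If $\kappa$ is constant, both $F$ and the right side of (16) tend to $\Phi_\kappa(m)>0$. Construction II gives $\mathcal W\ge\Phi_\kappa(m)$, which settles this case.

Now let $\kappa\to\infty$. By Lemma 5.1(ii), uniformly on $[0,m]$,
$$\Phi_\kappa(x)=\frac xm\,\Phi_\kappa(m)+o(\Phi_\kappa(m)).$$
The resulting affine function in (16) is maximized at an endpoint. Since $H\ge3m$, we have $F\ge\max\{H/L,\Phi_\kappa(m)\}$, so both remainders are $o(F)$. Hence $\mathcal W\le(1+o(1))F$.

For the converse, fix $x\in\{0,m\}$ and use the following mixture.

| Construction | Parameters | Weight |
|---|---|---|
| II | $t=\frac12$ | $x/\psi_\kappa(\frac12)$ |
| III | $q=\zeta/L$ | $2(d-x)/L$ |
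| IV | $q=\zeta/L,\ \tau=1/L$ | $(r-x)/L$ |
| I | $t=\Phi_1(\varepsilon)$ | the remainder |

By (11), $\psi_\kappa(\frac12)\sim\frac12\log\kappa$. So the first three weights tend to zero and the last tends to one. Constructions III and IV each have sampled cost at most $2\varepsilon$, so the total sampled cost is at most $\varepsilon(1+O(1/L))$. The total costs in $r$ and $d$ are at most
$$x+(r-x)\Big(1+\frac{\log L}{L}\Big)+\varepsilon\qquad\text{and}\qquad x+(d-x)\Big(1+\frac{\log L}{L}\Big)+\frac rL,$$
respectively. Dilution by a factor $1-o(1)$ therefore makes the mixture feasible. Its error is
$$(1-o(1))\Big[\sqrt{2\varepsilon}+\frac{x}{\log\kappa}+\frac{H-3x}{L}\Big].$$
The better of the two choices of $x$ gives $\mathcal W\ge(1-o(1))F$.

**Part (iii).** Theorem 5.2 gives the upper bound. For constant $\kappa$, construction II gives the lower bound. For $\kappa\to\infty$, use the mixture above with $x=m$ and with III and IV omitted. Its teacher error is at most $\varepsilon$, and after dilution its excess error is $(1-o(1))[\sqrt{2\varepsilon}+m/\log\kappa]$. ∎

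**Proof of Corollary 5.5.** Let $q\to0$ in III. The error tends to one, the sampled cost tends to zero, and the cost in $r$ is zero. Next let $q\to0$ in IV with $\tau=\sqrt q$. The error is one, while the sampled cost and the cost in $d$ tend to zero. The stated limit follows from (6). ∎

### B.6 Proof of Proposition 5.6

(i) Suppose $y^*\notin S$, and let $f=\mathbf 1_{y^*}-\kappa^{-1}\mathbf 1_S$. Then $Qf\le0$. Since $Q_{y^*}\le1/(\kappa+1)$,
$$Qf^2\le Q_{y^*}+\frac{1-Q_{y^*}}{\kappa^2}\le\frac1\kappa.$$
For every distribution $R$, Cauchy–Schwarz gives
$$\gamma(R)\le Rf-Qf\le\sqrt{\chi^2(R\|Q)/\kappa}.$$
If $y^*\in S$, then $\gamma(R)\le0$, so the same bound on $\gamma(R)$ holds.

Next, $\omega\le\|P-T\|_1=\delta_{\mathcal I}$. The inequality $w(v+2w)\le\frac12v^2+\frac52w^2$ gives
$$C_{\mathcal I}\le3+\tfrac12\chi^2(P\|Q)+\tfrac52\chi^2(T\|Q).$$
Insert these bounds and (2) into (12), and average using Cauchy–Schwarz.

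(ii) Rescaling $T$ does not change the sampled loss. Apply Proposition 4.1 with proposal $Q'$, set $A=S$ and vector $T'=T/T(S)$. Then $C_S\le6\kappa$. Since $T'_{\hat y}\ge T'_{\tilde y}$,
$$P_{\tilde y}-P_{\hat y}\le\sum_{j\in S}\big|P_j-P(S)T'_j\big|\le\sqrt{2\varepsilon'_c}\,\big(1+2\sqrt{6\kappa/K}\big),$$
where $\varepsilon'_c$ is the conditional excess sampled loss under $Q'$. Add $\gamma(P)\le\Phi_\kappa(D_{\rm KL}(P\|Q))$, average using Jensen's inequality, and note that $2\sqrt6<5$. ∎
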